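\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\md}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Minkowski tensors beyond positive reach:\\ the limits of consistent estimation}
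\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hug, Klatt and Pabst showed that the surface tensors of finite unions of compact sets with positive reach, and of parallel sets, can be estimated consistently from point clouds. We determine how far this extends to the curvature tensors, that is, to Minkowski tensors of index $k\le d-2$ in $\R^d$. The answer depends on which of their two definitions is used. An additively extended tensor can be estimated on its whole domain of unions only if it reduces to surface tensors. The obstruction occurs for unions of two smooth bodies. A curvature tensor defined by the reach measures can never be estimated on the class of parallel sets. These lower bounds hold for arbitrary estimators based on point clouds or binary images. In contrast, we construct an estimator of all tensors defined by the reach measures that converges for every finite union of compact sets with positive reach, given point clouds with a known bound on the Hausdorff error. We also show that no such estimator of the surface area has a rate of convergence valid for all unions of two smooth bodies.
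\end{abstract}

\noindent{\em Keywords:} tensor valuations, positive reach, geometric inference, digitized image analysis

\smallskip
\noindent 2020 MSC: 53C65, 28A75, 52B45, 68U10, 62H35

\section{Introduction}

Minkowski tensors describe the size, position and anisotropy of a spatial structure in $\R^d$. Those of index $k=d-1$ are surface integrals. Those of index $k\le d-2$, which we call curvature tensors, include the integrated mean curvature and the Euler characteristic. In applications the structure is known only through a point cloud or an image, and one asks for estimators that converge to the true tensors as the resolution increases.

For sets of positive reach, Hug, Kiderlen and Svane \cite{HKS} constructed such estimators for all Minkowski tensors, building on \cite{CCM}. However, already two overlapping grains usually have reach zero. Hug, Klatt and Pabst \cite{HKP} proved that the surface tensors can still be estimated for finite unions of sets with positive reach and for parallel sets of compact sets. Their theorem does not cover the curvature tensors, which have two definitions in this setting. \emph{Additive tensors} are obtained by inclusion--exclusion, on the class $\cU^d$ of unions for which all intersections of the pieces have positive reach. \emph{Reach tensors} are obtained from the general Steiner formula of \cite{HLW}. For a rectangular frame in the plane, the scalar of index $0$ equals $0$ in the first sense and $1$ in the second. The least squares algorithm in \cite{HKP} returns about $-0.28$.

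Here we decide, for these three classes of sets, whether any algorithm can go beyond the surface tensors. Table~\ref{tab} gives the answer. On $\cU^d$, the surface tensors already generate everything additive that can be estimated. For example, the Euler characteristic of a union of two smooth bodies cannot be estimated. In $\R^3$ the same holds for the integrated mean curvature and for the anisotropy tensor $\Phi_1^{0,2}$. On parallel sets, no reach tensor of index $k\le d-2$ can be estimated, even for a ball with one convex pore. In the remaining case the theorem of \cite{HKP} does extend. We give an explicit estimator of all reach tensors of arbitrary finite unions, with no condition on how the pieces meet. It needs only a bound on the Hausdorff error of the point cloud.

\begin{table}[ht]
\centering
\caption{Existence of consistent estimators.}\label{tab}
\smallskip
\begin{tabular}{llll}
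\toprule
Sets & Tensors & $k=d-1$ & $k\le d-2$\\
\midrule
$\cU^d$ & additive & yes \cite{HKP} & only if reducible to $k=d-1$ (Theorem~\ref{thm:add})\\
parallel sets & reach & yes \cite{HKP} & no (Theorem~\ref{thm:par})\\
all finite unions & reach & yes \cite{HKP} & yes (Theorem~\ref{thm:alg})\\
\bottomrule
\end{tabular}
\end{table}

It is observed in \cite{HKP} that the surface estimator introduced there can converge more slowly than any given power of its scale parameter. Theorem~\ref{thm:rate} shows that arbitrarily slow convergence on $\cU^d$ is unavoidable for every estimator of the surface area.

The impossibility theorems of Kampf \cite{Kam} and Svane \cite{Sva} concern local algorithms, which count voxel configurations. Our lower bounds allow global algorithms. They also differ from minimax bounds such as those in \cite{AL}, which exclude uniform convergence: we exclude convergence for each fixed set. The closest positive results beyond \cite{HKP} are the stability theorem for curvature measures of offsets \cite{CCLT} and the persistent intrinsic volumes of \cite{CC}. Both rest on positive $\mu$-reach, which fails for two touching balls.

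Several tools come from elsewhere. The link between consistent estimation and the first Baire class goes back to Le Cam and Schwartz \cite{LS}. The order of a valuation in Section~\ref{sec:add} corresponds to Alesker's filtration \cite{Ale}. Our estimator uses Minty's parametrization \cite{Min} of a subdifferential. For finite sets this gives Edelsbrunner's mixed complex \cite{Ede}, and its polynomial behavior is that of Hessian measures \cite{CH}. What is new there is the cutoff and the proof that concave edges do not contribute in the limit.

Section~\ref{sec:prelim} recalls the tensors and defines estimability. Sections~\ref{sec:add} and~\ref{sec:par} contain the lower bounds, and Section~\ref{sec:alg} contains the algorithm.

\section{Minkowski tensors and estimation schemes}\label{sec:prelim}

\subsection{Two extensions of the Minkowski tensors}

Let $d\ge2$ and $\Sigma:=\R^d\times\mathbb S^{d-1}$. We write $B(x,t)$ for closed balls, $\kappa_j$ for the volume of the unit ball in $\R^j$, and $\omega_j:=j\kappa_j$. The space $\cK^d$ of convex bodies (nonempty compact convex sets) carries the Hausdorff metric $d_H$. A \emph{smooth body} is a compact $d$-dimensional $C^\infty$ submanifold of $\R^d$ with boundary. Products of vectors are symmetric tensor products.

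For a nonempty compact set $K$, let $d_K$ be its distance function and $K^t:=\{d_K\le t\}$. For $x\in K$ and $u\in\mathbb S^{d-1}$ put $r_K(x,u):=\sup\{t\ge0:d_K(x+tu)=t\}$, and let $\Nor(K):=\{r_K>0\}$. The reach measures $\mu_k(K;\cdot)$ are concentrated on $\Nor(K)$ and satisfy
\begin{equation}\label{eq:steiner}
\int_{\R^d\setminus K}f\,\md\cH^d=\sum_{k=0}^{d-1}\omega_{d-k}\int_0^\infty\!\!\int t^{d-1-k}\1\{r_K(x,u)>t\}f(x+tu)\,\mu_k(K;\md(x,u))\,\md t
\end{equation}
for bounded measurable $f$ with compact support \cite[Theorem 2.1]{HLW}. They are locally determined. Over an open set in which $K$ agrees with a smooth body,
\begin{equation}\label{eq:smooth}
\mu_k(K;\cdot)=\frac1{\omega_{d-k}}\int_{\partial K}\1\{(x,u_K(x))\in\cdot\}\,\sigma_{d-1-k}(x)\,\cH^{d-1}(\md x),
\end{equation}
where $u_K$ is the outer normal and $\sigma_j$ is the $j$th elementary symmetric function of the principal curvatures \cite[Corollary 2.5]{HLW}.

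We consider three classes of nonempty compact sets. The class $\cR^d$ consists of all finite unions of compact sets with positive reach. Its subclass $\cU^d$ consists of the unions that can be written so that all nonempty intersections of the pieces have positive reach. The class $\cP^d$ consists of the parallel sets $A^t$ with $A$ compact and $t>0$.

For sets of positive reach, $\mu_k$ is the support measure $\Lambda_k$. It is motion covariant and homogeneous of degree $k$. It is weakly continuous under Hausdorff convergence with reach bounded below, and it has an additive extension to $\cU^d$, again denoted by $\Lambda_k$; see \cite{RZ}. On $\cU^d$ we have $\mu_{d-1}=\Lambda_{d-1}$, and on $\cR^d\cup\cP^d$ all total variation measures $\|\mu_k(K)\|$ are finite \cite[Section 3]{HKP}. For $k\le d-1$ and $r,s\in\N_0$, the additive tensors on $\cU^d$ are
$$
\Phi_k^{r,s}(K):=\frac{\omega_{d-k}}{r!s!\,\omega_{d-k+s}}\int_\Sigma x^ru^s\,\Lambda_k(K,\md(x,u)).
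$$
The reach tensors $\Psi_k^{r,s}$ on $\cR^d\cup\cP^d$ are given by the same formula with $\mu_k$ in place of $\Lambda_k$.

\subsection{Estimable functionals}

For a finite Borel measure $\nu$ on $\R^d$ let
$$
\varrho_\nu(K,L):=d_H(K,L)+\nu(K\triangle L).
$$
A \emph{scheme} on a class $\cC$ of nonempty compact sets is a sequence of functions $F_n:\cC\to\R$ that are all $\varrho_\nu$-continuous for some such $\nu$. Its \emph{asymptotic error} for a functional $\gamma:\cC\to\R$ is
$$
\sup_{K\in\cC}\ \limsup_{n\to\infty}|F_n(K)-\gamma(K)|.
$$
We call $\gamma$ \emph{estimable} on $\cC$ if this error is zero for some scheme. The estimable functionals form a vector space. A tensor is estimable if all its coordinates are.

For example, let $\mathcal V_\eps^{r,s}(K):=\int_{K^\eps}p_K(z)^r(z-p_K(z))^s\,\md z$ be the Voronoi tensors, where $p_K$ is the metric projection. They are $d_H$-continuous \cite[Theorem 4.1]{HKS}. By \cite[Section 4.2]{HKP}, the expressions $\eps^{-1-s}\mathcal V^{r,s}_\eps$ for $s\ge1$ and $\eps^{-1}(\mathcal V_\eps^{r,0}-\mathcal V_{\eps^2}^{r,0})$ for $s=0$ converge on $\cR^d\cup\cP^d$ to $r!s!\kappa_{s+1}\Psi^{r,s}_{d-1}$ as $\eps\to0$. Hence
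\begin{equation}\label{eq:HKP}
\text{all surface tensors are estimable on }\cR^d\cup\cP^d.
\end{equation}
Since $\mathcal V^{r,0}_\eps(K)\to\int_Kx^r\,\md x$, the volume tensors are estimable on all compact sets, and we do not consider them further.

Estimability is a weak requirement. The next lemma shows that its failure rules out consistent estimators for all the usual kinds of data.

\begin{lemma}\label{lem:data}
Let all sets in $\cC$ lie in a fixed ball. Each of the following conditions implies that $\gamma$ is estimable on $\cC$.
\begin{enumerate}
\item[\rm(a)] Point clouds: there are numbers $\delta_n>0$ and arbitrary real functions $T_n$ of finite sets such that $T_n(K_n)\to\gamma(K)$ whenever $K\in\cC$ and $d_H(K_n,K)\le\delta_n$.
\item[\rm(b)] Binary images: there are finite sets $\eta_n$ of sampling points, deterministic or random with $\E|\eta_n|<\infty$, and measurable functions $T_n(K)$ of $(\eta_n,\eta_n\cap K)$ such that $T_n(K)\to\gamma(K)$ in probability for all $K\in\cC$. Alternatively, each $T_n$ is bounded and $\E T_n(K)\to\gamma(K)$ for all $K\in\cC$.
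\item[\rm(c)] Gray-scale images: $T_n\to\gamma$ pointwise on $\cC$, where each $T_n(K)$ is a continuous function of finitely many integrals $\int_Kh\,\md x$ with $h\in L^1(\R^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a finite $\delta_n/2$-net $\eta_n$ of the ball. For $t\in[\frac12,1]$, the set $K_{n,t}:=\eta_n\cap K^{t\delta_n}$ satisfies $d_H(K_{n,t},K)\le\delta_n$. Hence $T_n(K_{n,t})\to\gamma(K)$ uniformly in $t$, and $F_n(K):=2\int_{1/2}^1T_n(K_{n,t})\,\md t\to\gamma(K)$. The function $F_n$ is $d_H$-continuous, because $\eta_n$ has finitely many subsets and $K_{n,t}=L_{n,t}$ for all $t$ outside a set of measure at most $|\eta_n|d_H(K,L)/\delta_n$.

(b) We have $\mathbb P(T_n(K)\ne T_n(L))\le\E|\eta_n\cap(K\triangle L)|$. Let $\nu$ be a finite measure obtained by adding positive multiples of the measures $\E|\eta_n\cap\cdot\,|$. Take $F_n:=\tan(\E\arctan T_n)$ in the first case and $F_n:=\E T_n$ in the second.

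(c) Take $F_n:=T_n$ and form $\nu$ in the same way from the countably many measures $|h|\,\md x$.
\end{proof}

We use Baire's theorem in the following standard form.

\begin{lemma}\label{lem:baire}
Let $X\neq\emptyset$ be a Baire space, let $F_n:X\to\R$ be continuous, and let $\gamma:X\to\R$.
\begin{enumerate}
\item[\rm(a)] If $\{\gamma\le c_0\}$ and $\{\gamma\ge c_1\}$ are dense, then $\sup_X\limsup_n|F_n-\gamma|\ge(c_1-c_0)/4$.
\item[\rm(b)] If $0<b_n\to0$ and $F_n(\xi)-\gamma(\xi)=O(b_n)$ for each $\xi\in X$, then $\gamma$ is continuous on a nonempty open set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b$ exceed the supremum. For each $N$, the open sets $\bigcup_{n\ge N}\{F_n>c_1-b\}$ and $\bigcup_{n\ge N}\{F_n<c_0+b\}$ are dense. At a point $\xi$ common to all of them, $c_1-b\le\gamma(\xi)+b$ and $c_0+b\ge\gamma(\xi)-b$. Thus $c_1-c_0\le4b$.

(b) The closed sets $\bigcap_{m,n}\{|F_m-F_n|\le N(b_m+b_n)\}$, $N\in\N$, cover $X$. One of them has interior points, and on it $F_n\to\gamma$ uniformly.
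\end{proof}

\section{Additive tensors: a crack between two smooth grains}\label{sec:add}

Let $\mathbf M$ be the space of linear combinations of coordinates of additive tensors. It consists of the functionals
\begin{equation}\label{eq:gamma}
\gamma(K)=\sum_{k=0}^{d-1}\int_\Sigma g_k(x,u)\,\Lambda_k(K,\md(x,u)),\qquad K\in\cU^d,
\end{equation}
with polynomials $g_k$. Let $\mathbf S\subset\mathbf M$ be the subspace spanned by the coordinates of the surface tensors. For $x\in\R^d$, $P\in\cK^d$ and $t>0$, we have a finite expansion
$$
\gamma(x+tP)=\sum_{k=0}^{d-1}t^k\int_\Sigma g_k(x+ty,u)\,\Lambda_k(P,\md(y,u))=:\sum_{j\ge0}t^j\gamma_j(x,P).
$$
Here $\gamma_j$ is a polynomial in $x$. As a function of $P$ it is a continuous valuation, homogeneous of degree $j$. Let $\ord\gamma$ be the least $j$ with $\gamma_j\not\equiv0$, and $\ord\gamma:=\infty$ if there is none.

\begin{theorem}\label{thm:add}
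For $\gamma\in\mathbf M$ the following are equivalent:
$$
{\rm(a)}\ \ \gamma\text{ is estimable on }\cU^d,\qquad{\rm(b)}\ \ \ord\gamma\ge d-1,\qquad{\rm(c)}\ \ \gamma\in\mathbf S.
$$
If they fail, then there is a class $\cC\subset\cU^d$ of unions of two smooth bodies, all contained in a fixed ball, on which every scheme has infinite asymptotic error for $\gamma$.
\end{theorem}

We first construct the examples. Let $\overline\N=\N\cup\{\infty\}$ be the one-point compactification of $\N$. Let $X$ be the subspace of the compact metrizable space $\overline\N^{\N}$ formed by the sequences with only finitely many entries $\infty$. The completely metrizable space $\N^\N$ is dense in $X$, so $X$ is a Baire space.

\begin{lemma}\label{lem:crack}
Let $H=x_0+e^\perp$ be a hyperplane, $e\in\mathbb S^{d-1}$. Let $U_1,U_2,\ldots$ be relatively open balls in $H$ that converge to $x_0$ and have disjoint closures contained in $\{0<\|x-x_0\|<1\}$. Let $D_i\subset U_i$ be nonempty compact sets with positive reach. Then there are sets $K_\xi\in\cU^d$, $\xi\in X$, with the following properties.
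\begin{enumerate}
\item[\rm(i)] Each $K_\xi$ is a union of two smooth bodies, and all $K_\xi$ lie in a fixed ball.
\item[\rm(ii)] The map $\xi\mapsto K_\xi$ is $\varrho_\nu$-continuous for every finite Borel measure $\nu$.
\item[\rm(iii)] For each $\gamma\in\mathbf M$ there is a bounded continuous function $\beta$ on $X$ with
$$
\gamma(K_\xi)=\beta(\xi)-\sum_{i:\,\xi_i=\infty}\gamma(D_i).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $F:=H\cap B(x_0,2)$. Choose a smooth convex body $B$ on one side of $H$ with $B\cap H=F$ and $F+[0,2]e\subset B$. Let $A$ be its mirror image in $H$. Choose a $C^\infty$ function $f:H\to[0,\frac12]$ whose zero set is the closed set
$$
\{x_0\}\cup\bigcup_iD_i\cup\{x\in H:\|x-x_0\|\ge1\}.
$$
For $i,n\in\N$ choose a $C^\infty$ function $h_{i,n}\ge0$ on $H$ that is positive on $D_i$, is supported in $U_i\cap D_i^{1/n}$, and has $C^{i+1}$-norm at most $2^{-i-1}/n$. Put $h_{i,\infty}:=0$. For $\xi\in\overline\N^\N$ the function $f_\xi:=f+\sum_ih_{i,\xi_i}$ is $C^\infty$ with values in $[0,1]$, and it depends continuously on $\xi$ in the $C^2$-norm. Define
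$$
B_\xi:=B\setminus\{x+te:x\in H,\ 0\le t<f_\xi(x)\},\qquad K_\xi:=A\cup B_\xi .
$$
Then $B_\xi$ is a smooth body, and
$$
A\cap B_\xi=Z\cup\bigcup_{i:\,\xi_i=\infty}D_i,\qquad Z:=\{x_0\}\cup\{x\in F:\|x-x_0\|\ge1\}.
$$
For $\xi\in X$ this is a finite disjoint union of compact sets with positive reach, so it has positive reach. Hence $K_\xi\in\cU^d$ and (i) holds. Additivity gives (iii) with $\beta(\xi):=\gamma(A)+\gamma(B_\xi)-\gamma(Z)$, which by \eqref{eq:smooth} is continuous on the compact space $\overline\N^\N$.

For (ii), note that $d_H(K_\xi,K_{\xi'})\le\|f_\xi-f_{\xi'}\|_\infty$. By dominated convergence, it remains to show that membership of a fixed point in $K_\xi$ is a locally constant function of $\xi$. It can depend on $\xi$ only for a point $x+te$ with $t>0$ and $x\in U_i$ for some $i$, and then it depends only on $\xi_i$. So only $\xi_i\to\infty$ has to be checked. If $x\notin D_i$, then $h_{i,n}(x)=0$ for large $n$. If $x\in D_i$, then $f(x)+h_{i,n}(x)<t$ for large $n$ and for $n=\infty$. In both cases membership for large $n$ is the same as for $n=\infty$.
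\end{proof}

The next lemma is an instance of a known principle for smooth valuations (compare \cite{BB}). We include a direct proof.

\begin{lemma}\label{lem:ext}
If $\gamma\in\mathbf M$ vanishes on $\cK^d$, then it vanishes on $\cU^d$.
\end{lemma}

\begin{proof}
Suppose that a set is locally the subgraph of a smooth function $f$ in some Cartesian coordinates. By \eqref{eq:smooth}, this piece contributes $\int\mathcal L(x,f,Df,D^2f)\,\md x$ to $\gamma$, where $\mathcal L$ is real analytic on the whole vector space of its arguments. The Euler--Lagrange expression $\mathcal E$ of $\mathcal L$ is therefore real analytic in $(x,f,\ldots,D^4f)$. If $D^2f(x)$ is negative definite, then the graph near $x$ is part of the boundary of a convex body. This remains true after $C^2$-small perturbations supported near $x$. Since $\gamma=0$ on $\cK^d$, the expression $\mathcal E$ vanishes on a nonempty open set of arguments, and hence identically.

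By a partition of unity, the first variation of $\gamma$ along any smooth vector field now vanishes at every smooth body $M$. In particular, $\gamma(tM)$ does not depend on $t>0$. Letting $t\to0$ gives
$$
\gamma(M)=\int_\Sigma g_0(o,u)\,\Lambda_0(M,\md(x,u))=\deg(u_M)\,\gamma(\{o\})=0,
$$
where $\deg(u_M)$ is the degree of the Gauss map.

Let $A$ be compact with positive reach, and let $t>0$ be small. Near $\partial A^t$ the function $d_A$ is $C^{1,1}$ with unit gradient \cite[Theorem 4.8]{Fed}. Sublevel sets of its mollifications are thus smooth bodies that converge to $A^t$ with reach bounded below. Also $A^t\to A$ with reach bounded below. Weak continuity yields $\gamma(A^t)=0$ and then $\gamma(A)=0$. Inclusion--exclusion completes the proof.
\end{proof}

We also need three classical facts about a nonzero, continuous, translation invariant valuation $\varphi$ on $\cK^d$ that is homogeneous of degree $j$; see \cite[Sections 6.3 and 6.4]{Sch}.
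\begin{enumerate}
\item[(V1)] We have $j\le d$, and for $j=d$ the valuation is a multiple of the volume (McMullen, Hadwiger).
\item[(V2)] If $j=d-1$, then $\varphi(P)=\int f(u)\,\Lambda_{d-1}(P,\md(x,u))$ with a continuous function $f$ that is unique up to linear functions (McMullen).
\item[(V3)] If $j\le d-2$, then $\varphi(P)\ne0$ for some $P$ contained in a hyperplane (Klain, Schneider).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
If $j=\ord\gamma$ is finite, then $\gamma_j(x,\cdot)$ is translation invariant. To see this, divide the identity $\gamma(x+t(P+b))=\gamma((x+tb)+tP)$ by $t^j$ and let $t\to0$.

Suppose that (b) fails, so that $j\le d-2$. By (V3) there are $x_0$, $e$ and a convex body $P$ with $o\in P\subset e^\perp$ and $\gamma_j(x_0,P)\ne0$. After a change of sign of $\gamma$, there is $c\in(0,1)$ such that
$$
\gamma(x+tP)\ge c\,t^j\qquad\text{for }\|x-x_0\|\le c,\ 0<t\le c.
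$$
Choose balls $U_i\subset B(x_0,c)$ as in Lemma~\ref{lem:crack}. For small $t$, the ball $U_i$ contains at least $c_it^{1-d}$ disjoint translates of $tP$, where $c_i>0$ is independent of $t$. Their union $D_i$ has positive reach, and $\gamma(D_i)\ge cc_it^{j+1-d}$. As $j+1-d<0$, we can choose $t=t_i$ so that $\gamma(D_i)\ge i$.

Let $\cC:=\{K_\xi:\xi\in X\}$ and $b:=\sup|\beta|$. On the dense set $\N^\N$ we have $\gamma(K_\xi)\ge-b$. For every $N$, the sequences with $\xi_i=\infty$ for some $i\ge N$ are dense as well, and they satisfy $\gamma(K_\xi)\le b-N$. By Lemma~\ref{lem:crack}(ii), every scheme on $\cC$ gives continuous functions on $X$. Lemma~\ref{lem:baire}(a) bounds its asymptotic error from below by $(N-2b)/4$ for every $N$. This proves the last assertion and (a)$\Rightarrow$(b).

Now assume (b). If $\ord\gamma=d-1$, expand $\gamma_{d-1}(x,P)=\sum_\alpha x^\alpha\varphi_\alpha(P)$ in monomials, and let $f_\alpha$ represent $\varphi_\alpha$ as in (V2). Each $\varphi_\alpha$ has the form \eqref{eq:gamma}, so its rotations span a finite-dimensional space. By the uniqueness in (V2), so do the rotations of $f_\alpha$. Hence $f_\alpha$ is a finite sum of spherical harmonics, that is, a polynomial. Subtracting $\int\sum_\alpha x^\alpha f_\alpha(u)\,\md\Lambda_{d-1}\in\mathbf S$ from $\gamma$ raises the order to at least $d$.

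If the order is $d$, then (V1) gives $\gamma_d(x,P)=f(x)\cH^d(P)$ with a polynomial $f$. Choose a polynomial vector field $Y$ with divergence $f$. The functional $2\int\langle Y(x),u\rangle\,\md\Lambda_{d-1}\in\mathbf S$ equals $\int_Kf\,\md x$ on convex bodies $K$, so subtracting it raises the order above $d$. By (V1) the order is then infinite. The remainder vanishes on $\cK^d$, and Lemma~\ref{lem:ext} gives (c).

Finally, (c)$\Rightarrow$(a) is \eqref{eq:HKP}.
\end{proof}

Condition (b) can be decided for each individual tensor.

\begin{corollary}\label{cor:list}
Let $k\le d-2$. The tensor $\Phi_k^{r,s}$ is estimable on $\cU^d$ if and only if both of the following hold:
\begin{enumerate}
\item[\rm(i)] $s=1$, or $k=0$ and $s$ is odd;
\item[\rm(ii)] $r=0$ or $k=d-2$.
\end{enumerate}
If {\rm(i)} holds and $r=0$, the tensor vanishes. Thus, for $d\ge3$, the only nonzero additive curvature tensors $\Phi_k^{r,s}$ that are estimable are $\Phi_{d-2}^{r,1}$, $r\ge1$.
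\end{corollary}

\begin{proof}
We have
$$
\Phi_k^{r,s}(x+tP)=\sum_{i=0}^rt^{k+i}\frac{x^{r-i}}{(r-i)!}\Phi_k^{i,s}(P).
$$
The symmetric tensor algebra has no zero divisors. So the least order of a coordinate is $k+i$, where $i\le r$ is minimal with $\Phi_k^{i,s}\not\equiv0$ on $\cK^d$. If $i+s$ is even, then $\Phi_k^{i,s}(B(o,1))\ne0$.

Under (i) we have $\Phi_k^{0,s}\equiv0$, because $\Lambda_k(P,\R^d\times\cdot)$ has centroid $o$ and is uniform for $k=0$. The least order is then $\infty$ for $r=0$ and $k+1$ for $r\ge1$.

If (i) fails, we claim that $\Phi_k^{0,s}\not\equiv0$, so that the least order is $k$. Only the case of $k\ge1$ and odd $s\ge3$ remains. Let $Y\ne0$ be a spherical harmonic of degree $s$. For small $\tau$, let $P_\tau$ have support function $1+\tau Y$. The density of $\Lambda_k(P_\tau,\R^d\times\cdot)$ is a fixed multiple of the $k$th elementary symmetric function of the principal radii, hence of
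$$
1+\tfrac{\tau k}{d-1}\big(\Delta Y+(d-1)Y\big)+O(\tau^2)=1-\tfrac{\tau k}{d-1}(s-1)(s+d-1)Y+O(\tau^2).
$$
Its integral against $Y$ is nonzero for small $\tau\ne0$, and $Y$ is a linear combination of coordinates of $u^s$. This proves the claim, and Theorem~\ref{thm:add} applies.
\end{proof}

The same examples show that \eqref{eq:HKP} cannot be made quantitative, even with constants that depend on the set. The case $r=s=0$ is the surface area.

\begin{theorem}\label{thm:rate}
Let $s$ be even, $e\in\mathbb S^{d-1}$ and $\gamma:=\Phi_{d-1}^{r,s}(\cdot)(e,\ldots,e)$. There is a class $\cC\subset\cU^d$ of unions of two smooth bodies, all contained in a fixed ball, with the following property. For every scheme $(F_n)$ on $\cC$ and every sequence $0<b_n\to0$, some $K\in\cC$ satisfies
$$
\limsup_{n\to\infty}\frac{|F_n(K)-\gamma(K)|}{b_n}=\infty .
$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:crack} with $x_0=e$ and closed $(d-1)$-dimensional balls $D_i$. Then $\gamma(D_i)>0$. Since $\N^\N$ is dense, (iii) shows that $\xi\mapsto\gamma(K_\xi)$ is discontinuous at every point of the dense set $X\setminus\N^\N$. Now use Lemma~\ref{lem:baire}(b).
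\end{proof}

\begin{remark}
The two grains in Lemma~\ref{lem:crack} touch tangentially, and one of them is not convex. The lower bounds of this section make no claim about transversal unions or unions of convex bodies.
\end{remark}

\section{Reach tensors of parallel sets: a convex pore}\label{sec:par}

On parallel sets there are no exceptions like those in Corollary~\ref{cor:list}. The reach measures see the curvature of a smooth pore but not the edges of a polyhedral one, and both kinds of pores are dense.

\begin{theorem}\label{thm:par}
Let $\gamma(K)=\sum_{k=0}^{d-1}\int g_k(x,u)\,\mu_k(K;\md(x,u))$ with polynomials $g_k$. Then $\gamma$ is estimable on $\cP^d$ if and only if $g_0,\ldots,g_{d-2}$ vanish on $\Sigma$. Otherwise, $\gamma$ is not estimable even on the parallel sets obtained from one fixed ball by removing an open convex set. In particular, no tensor $\Psi_k^{r,s}$ with $k\le d-2$ is estimable on $\cP^d$.
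\end{theorem}

\begin{proof}
Sufficiency is \eqref{eq:HKP}, which also allows us to assume $g_{d-1}=0$ in the converse. Suppose that $g_k(x_0,u_0)\ne0$ for some $k\le d-2$ and $(x_0,u_0)\in\Sigma$. Choose $\rho>0$ with
$$
\sum_{k=0}^{d-2}\binom{d-1}{k}\frac{(-1/\rho)^{d-1-k}}{\omega_{d-k}}\,g_k(x_0,u_0)\ne0 .
$$
We may assume that this sum is positive. Let $C_0:=B(x_0+\rho u_0,\rho)$ and $W:=\{x:\langle x-x_0,u_0\rangle\le h\}$. For $C\in\cK^d$ put
$$
\phi(C):=\sum_{k=0}^{d-2}(-1)^{d-1-k}\int\1\{x\in\inte W\}\,g_k(x,-u)\,\Lambda_k(C,\md(x,u)).
$$
By \eqref{eq:smooth}, we can fix $h\in(0,\rho)$ so small that $\phi(C_0)>0$. Since $\Lambda_k(C_0,\partial W\times\mathbb S^{d-1})=0$, the function $\phi$ is continuous at $C_0$. Choose $R$ and an open neighborhood $O$ of $C_0$ in $\cK^d$ such that every $C\in O$ satisfies
$$
\phi(C)\ge\phi(C_0)/2,\qquad\partial W\cap\inte C\ne\emptyset,\qquad C\subset B(o,R).
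$$
For $C\in O$ define $K_C:=B(o,R+3)\setminus\inte(C\cap W)$.

This is a parallel set. Indeed, with $P:=C\cap W$ and $A:=\{x\in B(o,R+2):d_P(x)\ge1\}$ we have $K_C=A^1$. The only nontrivial point is that $x\in K_C$ with $d_P(x)<1$ belongs to $A^1$. Such an $x$ equals $p+tu$ with $0\le t<1$ and an outer unit normal $u$ of $P$ at $p$, and $p+u\in A$.

No ball inside $P$ touches $\partial P$ at a point with two supporting hyperplanes. So $\Nor(K_C)$ has no element over such a point, and in particular none over $\partial C\cap\partial W$. By \eqref{eq:smooth}, flat parts of the boundary do not contribute to $\gamma$. If $c$ denotes the contribution of the outer sphere, we obtain
\begin{equation}\label{eq:pore}
\gamma(K_C)=c\ \text{ if $C$ is a polytope},\qquad\gamma(K_C)=c+\phi(C)\ \text{ if $C$ is smooth}.
\end{equation}

Consider a scheme on $\{K_C:C\in O\}$ with measure $\nu$, and let $X_\nu:=\{C\in O:\nu(\partial C)=0\}$. The map $C\mapsto\nu(\partial C)$ is upper semicontinuous. Hence $X_\nu$ is a $G_\delta$ subset of the complete space $\cK^d$, and so a Baire space. By Fubini's theorem, almost every translate of a convex body has $\nu$-null boundary. Thus $X_\nu$ is nonempty, and both the polytopes and the smooth bodies in $X_\nu$ are dense in it.

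The map $C\mapsto K_C$ is $\varrho_\nu$-continuous on $X_\nu$. If $C_i\to C$, then $d_H(K_{C_i},K_C)\le d_H(C_i\cap W,C\cap W)\to0$, and the indicator of $K_{C_i}\triangle K_C$ tends to zero outside $\partial C$. By \eqref{eq:pore} and Lemma~\ref{lem:baire}(a), the asymptotic error of the scheme is at least $\phi(C_0)/8$.
\end{proof}

\section{An algorithm for the reach tensors of finite unions}\label{sec:alg}

The least squares algorithm of \cite{HKP} fits a polynomial in the radius to the Voronoi tensors. Without positive reach, these need not be polynomials in the radius. We introduce integrals that are polynomials in a different parameter for every compact set, and we remove the concave edges by a cutoff that preserves this property.

\subsection{Mixed Voronoi tensors}

Let $K\ne\emptyset$ be compact, and let $\Pi_K(z)$ be the set of points of $K$ nearest to $z$. The function
$$
v_K(z):=\max_{x\in K}\big(\langle z,x\rangle-\tfrac12\|x\|^2\big)=\tfrac12\big(\|z\|^2-d_K(z)^2\big)
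$$
is convex, with subdifferential $\conv\Pi_K(z)$ at $z$. Put
$$
G_K:=\{(z,y):y\in\conv\Pi_K(z)\},\qquad L_\lambda(z,y):=y+\lambda(z-y),\quad\lambda\in\R.
$$

\begin{lemma}\label{lem:minty}
For $0<\lambda<1$, the map $L_\lambda:G_K\to\R^d$ is bijective. Its inverse $\zeta_\lambda^K$ is Lipschitz with a constant depending only on $\lambda$. For almost every $w$, the Jacobian $J(\lambda,w):=\det D(L_\lambda\circ\zeta^K_{1/2})(w)$ is a polynomial of degree at most $d$ in $\lambda\in\R$. For bounded Borel functions $g$ on $G_K$ with bounded support and $0<\lambda<1$,
\begin{equation}\label{eq:poly}
\int_{\R^d}g(\zeta^K_\lambda(w))\,\md w=\int_{\R^d}g(\zeta^K_{1/2}(w))\,J(\lambda,w)\,\md w .
\end{equation}
\end{lemma}

\begin{proof}
Given $w$, let $z$ minimize the strongly convex function
\begin{equation}\label{eq:prox}
z\mapsto\tfrac\lambda2\|z\|^2+(1-\lambda)v_K(z)-\langle w,z\rangle .
\end{equation}
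Then $w=L_\lambda(z,y)$ for some subgradient $y$ of $v_K$ at $z$. Monotonicity of the subdifferential gives
$$
\|L_\lambda(z,y)-L_\lambda(z',y')\|^2\ge\lambda^2\|z-z'\|^2+(1-\lambda)^2\|y-y'\|^2
$$
on $G_K$. This proves the first two claims. Wherever $\zeta_{1/2}^K$ is differentiable, $J(\cdot,w)$ is a polynomial of degree at most $d$. It has no zero in $(0,1)$, since $L_\lambda\circ\zeta^K_{1/2}$ is bi-Lipschitz there, and $J(\frac12,w)=1$. Hence it is positive on $(0,1)$, and \eqref{eq:poly} is a change of variables.
\end{proof}

The cutoff tests whether the distance to $K$ doubles when the vector $z-y$ is doubled. Let
$$
q_K(z,y):=4d_K(z)^2-d_K(2z-y)^2 .
$$
For $(z,y)\in G_K$ and $x\in\Pi_K(z)$ we have $\|z-y\|\le\|z-x\|=d_K(z)$. The parallelogram law gives $d_K(2z-y)^2\le\|(z-y)+(z-x)\|^2\le4d_K(z)^2-\|x-y\|^2$, that is,
\begin{equation}\label{eq:q}
\|x-y\|^2\le q_K(z,y)\qquad\text{for all }x\in\Pi_K(z).
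\end{equation}
Fix $r,s\in\N_0$ and let $\psi(t):=\min\{1,\max\{0,1-t\}\}$. For $\eps,\lambda\in(0,1)$ we define the \emph{mixed Voronoi tensor}
$$
\cW_{\eps,\lambda}(K):=\int_{\R^d}g_{K,\eps}(\zeta_\lambda^K(w))\,\md w,\qquad
g_{K,\eps}(z,y):=y^r(z-y)^s\,\psi\Big(\frac{\|z-y\|}{\eps}\Big)\,\psi\Big(\frac{q_K(z,y)}{\eps^3}\Big).
$$
By \eqref{eq:poly}, it is a polynomial of degree at most $d$ in $\lambda$.

\subsection{The estimator and its convergence}

Let $K_0\ne\emptyset$ be a finite set and $\eta$ any translate of $a\Z^d$. Replace the integral by the grid sum
$$
\widehat\cW_{\eps,\lambda}(K_0,a):=a^d\sum_{w\in\eta}g_{K_0,\eps}(\zeta_\lambda^{K_0}(w)).
$$
Fix $0<\lambda_1<\dots<\lambda_N<1$ with $N\ge d+1$. We define $\widehat\Psi_k^{r,s}(K_0,\eps,a)$ as the coordinatewise least squares solution of
\begin{equation}\label{eq:lsq}
\widehat\cW_{\eps,\lambda_i}(K_0,a)=\sum_{k=0}^d\frac{r!s!\,\kappa_{d-k+s}\,\eps^{d-k+s}}{d-k+s+1}\,\lambda_i^{d-k}\,\widehat\Psi_k^{r,s}(K_0,\eps,a),\qquad i=1,\ldots,N.
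\end{equation}

Let $K=A_1\cup\dots\cup A_m$, where the $A_l$ are nonempty and compact with reach greater than $\rho>0$. Write $d_l$ and $p_l$ for the distance function and the metric projection of $A_l$, and put
$$
E_\eps:=\bigcup_{l,l'}\big\{w\in A_l^{\rho/2}\cap A_{l'}^{\rho/2}:0<\|p_l(w)-p_{l'}(w)\|\le\rho\sqrt\eps\big\}.
$$
These sets are bounded and decrease to $\emptyset$ as $\eps\to0$. Hence $\cH^d(E_\eps)\to0$.

\begin{theorem}\label{thm:alg}
Let $K$ be as above and $K_0$ a nonempty finite set, with $K,K_0\subset B(o,R)$ and $d_H(K,K_0)\le\delta$. If $0<\eps<\min\{1,\rho/16\}$, $0<a\le1$ and $k\le d-1$, then
\begin{equation}\label{eq:bound}
\big|\widehat\Psi_k^{r,s}(K_0,\eps,a)-\Psi_k^{r,s}(K)\big|\le C\Big(\|\mu_k(K)\|(\{r_K<2\eps\})+\frac{2^m\,\cH^d(E_\eps)}{\rho^{d-k}}+\frac{\sqrt\delta+a}{\eps^{d-k+3}}\Big),
\end{equation}
where $C$ depends only on $d,r,s,R$ and the $\lambda_i$. In particular, for every $K\in\cR^d$ and all finite sets $K_n$ with $d_H(K,K_n)\le\delta_n$, where $0<\delta_n\to0$,
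$$
\widehat\Psi_k^{r,s}\big(K_n,\delta_n^{1/(2d+8)},\delta_n^{1/2}\big)\to\Psi_k^{r,s}(K).
$$
\end{theorem}

The parameters in the last assertion depend only on $\delta_n$. The pieces, their number and their reach need not be known.

Call $(z,y)\in G_K$ \emph{regular} if $y\in\Pi_K(z)$, and \emph{singular} otherwise. Let $S$ be the Borel set of singular pairs with $\|z-y\|\le\eps$ and $q_K(z,y)\le\eps^3$. The main step is to bound their contribution. The idea is to evaluate the polynomial $J$ far outside $(0,1)$, at $\lambda$ of order $\rho/\eps$.

\begin{lemma}\label{lem:sing}
Write $J(\lambda,w)=\sum_{j=0}^dJ_j(w)\lambda^j$. If $0<\eps<\min\{1,\rho/16\}$, then
$$
\int_{L_{1/2}(S)}|J_j(w)|\,\md w\le C(d)\,2^m\,(\eps/\rho)^j\,\cH^d(E_\eps),\qquad j=0,\ldots,d.
$$
\end{lemma}

\begin{proof}
We use three facts from \cite[Theorem 4.8]{Fed}. Let $z\in A_l^{\rho/2}$ and $x=p_l(z)$. Then $p_l(x+\lambda(z-x))=x$ if $\lambda\ge0$ and $\lambda\|z-x\|\le\rho$. Moreover, $\langle z-x,x'-x\rangle\le\|z-x\|\,\|x'-x\|^2/(2\rho)$ for all $x'\in A_l$. Finally, $p_l$ is $2$-Lipschitz on $A_l^{\rho/2}$.

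Let $z,z'\in A_l^{2\eps}$, and put $n:=z-p_l(z)$, $b:=z'-z$ and $c:=p_l(z')-p_l(z)$. Then
$$
d_l(z')^2=\|n+b-c\|^2\ge\|n\|^2+2\langle n,b\rangle-\tfrac{2\eps}{\rho}\|c\|^2+\|b-c\|^2 .
$$
Since $\|c\|^2\le2\|b\|^2+2\|b-c\|^2$ and $4\eps\le\rho$, it follows that
\begin{equation}\label{eq:semi}
d_l(z')^2\ge d_l(z)^2+2\langle z-p_l(z),z'-z\rangle-\tfrac{4\eps}{\rho}\|z'-z\|^2 .
\end{equation}
Put $M:=\rho/(8\eps)>2$. Fix $\lambda\in[M/2,M]$ and a nonempty set $I\subset\{1,\ldots,m\}$.

\smallskip
\emph{Step 1: injectivity.} Let $H_I$ be the set of pairs $(z,y)$ such that the distances $d_l(z)$, $l\in I$, are equal and at most $2\eps$, and $y\in\conv\{p_l(z):l\in I\}$. Take $(z,y),(z',y')\in H_I$. Average \eqref{eq:semi} over $l\in I$ with the weights that represent $y$. Do the same with the two pairs interchanged, and add. The squared distances cancel, and we get
$$
\langle(z-y)-(z'-y'),z-z'\rangle\ge-\tfrac{4\eps}\rho\|z-z'\|^2 .
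$$
As $L_\lambda(z,y)=z+(\lambda-1)(z-y)$ and $0<\lambda-1\le M$, this gives
$$
\langle L_\lambda(z,y)-L_\lambda(z',y'),z-z'\rangle\ge\tfrac12\|z-z'\|^2 .
$$
Equal images thus force $z=z'$, and then $y=y'$ because $\lambda\neq1$. So $L_\lambda$ is injective on $H_I$.

\smallskip
\emph{Step 2: the image.} Let $S_I$ consist of the pairs $(z,y)\in S$ with $\{l:d_l(z)=d_K(z)\}=I$. For such a pair, \eqref{eq:q} gives $d_K(z)\le\eps+\eps^{3/2}\le2\eps$. Hence $\Pi_K(z)=\{p_l(z):l\in I\}$ and $S_I\subset H_I$. Also $\|y-p_l(z)\|\le\eps^{3/2}$ for $l\in I$. We claim that $w:=L_\lambda(z,y)$ lies in $E_\eps$.

For $l\in I$, the point $w_l:=L_\lambda(z,p_l(z))$ satisfies $\|w_l-p_l(z)\|\le2\eps M=\rho/4$, so $p_l(w_l)=p_l(z)$. Moreover, $\|w-w_l\|\le M\eps^{3/2}=\rho\sqrt\eps/8$. Therefore $w\in A_l^{\rho/2}$ and
$$
\|p_l(w)-y\|\le2\|w-w_l\|+\eps^{3/2}\le\rho\sqrt\eps/2 .
$$
It remains to show that the points $p_l(w)$, $l\in I$, are not all equal. Suppose that they all equal $x$. Then $\|w-x\|\le\|w-p_l(z)\|\le\lambda\eps+\eps^{3/2}\le2\lambda\eps$. The point $z':=x+(w-x)/\lambda$ lies on the segment $[x,w]$. So $p_l(z')=x$ for all $l\in I$, and $(z',x)\in H_I$. Since $L_\lambda(z',x)=w$, Step~1 yields $(z,y)=(z',x)$. But then $y=p_l(z)\in\Pi_K(z)$, although $(z,y)$ is singular. This proves the claim.

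\smallskip
\emph{Step 3: the coefficients.} By Steps 1 and 2 and the area formula,
$$
\int_{L_{1/2}(S_I)}|J(\lambda,w)|\,\md w=\cH^d(L_\lambda(S_I))\le\cH^d(E_\eps)\qquad\text{for }\lambda\in[M/2,M].
$$
Equivalence of norms on the polynomials of degree at most $d$ gives
$$
M^j|J_j(w)|\le C(d)\int_{1/2}^1|J(Mt,w)|\,\md t.
$$
Integrate over $w\in L_{1/2}(S_I)$ and sum over $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We split the integral $\cW_{\eps,\lambda}(K)$ according to whether $\zeta^K_\lambda(w)$ is regular or singular. By \eqref{eq:poly}, both parts are polynomials in $\lambda\in(0,1)$.

\smallskip
\emph{The regular part.} For $w\in K$ we have $\zeta_\lambda^K(w)=(w,w)$, so these points contribute only to the constant term. Let $w=x+\tau u$ with $(x,u)\in\Nor(K)$ and $0<\tau<r_K(x,u)$. If $\zeta_\lambda^K(w)=(z,y)$ is regular, then $y$ is a nearest point of $w\in[y,z]$. Hence $y=x$, $z=x+\tau u/\lambda$ and $\tau/\lambda\le r_K(x,u)$. Conversely, this inequality makes $(x+\tau u/\lambda,x)$ a regular pair with image $w$. Apply \eqref{eq:steiner} and substitute $\tau=\lambda t$. For $k\le d-1$ and $j:=d-k+s$, the coefficient of $\lambda^{d-k}$ in the regular part is then
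$$
\omega_{d-k}\int_0^\eps t^{j-1}\Big(1-\frac t\eps\Big)\int x^ru^s\,\theta_t(x,u)\,\mu_k(K;\md(x,u))\,\md t,
$$
where $\theta_t(x,u):=\1\{r_K(x,u)\ge t\}\,\psi(q_K(x+tu,x)/\eps^3)\in[0,1]$. If $r_K(x,u)\ge2\eps$ and $t\le\eps$, then $q_K(x+tu,x)=0$ and $\theta_t(x,u)=1$. Furthermore, $\omega_j\int_0^\eps t^{j-1}(1-t/\eps)\,\md t=\kappa_j\eps^j/(j+1)$. So the coefficient differs from
$$
\frac{r!s!\,\kappa_j\,\eps^j}{j+1}\,\Psi_k^{r,s}(K)
$$
by at most $C\eps^j\|\mu_k(K)\|(\{r_K<2\eps\})$.

\smallskip
\emph{The singular part.} On singular pairs, $|g_{K,\eps}|\le R^r\eps^s\1_S$. By \eqref{eq:poly} and Lemma~\ref{lem:sing}, the coefficient of $\lambda^{d-k}$ in this part has norm at most $C\eps^j2^m\rho^{k-d}\cH^d(E_\eps)$.

\smallskip
\emph{Discretization.} Let $\lambda\in\{\lambda_1,\ldots,\lambda_N\}$. The integrands of $\cW_{\eps,\lambda}(K)$ and $\cW_{\eps,\lambda}(K_0)$ vanish outside $B(o,R+1)$. For $w$ in this ball, $(z,y):=\zeta^K_\lambda(w)$ and $(z_0,y_0):=\zeta_\lambda^{K_0}(w)$ lie in a fixed bounded set. On that set, $|v_K-v_{K_0}|\le C\delta$ and $|q_K-q_{K_0}|\le C\delta$. Adding the strong convexity inequalities for the two functions \eqref{eq:prox} at their minimizers gives
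$$
\lambda\|z-z_0\|^2\le|v_K-v_{K_0}|(z)+|v_K-v_{K_0}|(z_0)\le C\delta .
$$
Since $(1-\lambda)(y-y_0)=\lambda(z_0-z)$, we obtain $\|\zeta^K_\lambda(w)-\zeta_\lambda^{K_0}(w)\|\le C\sqrt\delta$. We may assume $\delta\le2R$. On the same bounded set, $g_{K,\eps}$ and $g_{K_0,\eps}$ are $C\eps^{s-3}$-Lipschitz and differ by at most $C\eps^{s-3}\delta$. By Lemma~\ref{lem:minty}, the integrand $g_{K_0,\eps}\circ\zeta_\lambda^{K_0}$ is also $C\eps^{s-3}$-Lipschitz, which controls the error of the grid sum. Altogether,
\begin{equation}\label{eq:stab}
|\widehat\cW_{\eps,\lambda}(K_0,a)-\cW_{\eps,\lambda}(K)|\le C\eps^{s-3}(\sqrt\delta+a).
\end{equation}

The coefficients of the least squares polynomial are fixed linear functions of the $N$ data values, and polynomials of degree at most $d$ are reproduced exactly. So \eqref{eq:stab} also bounds the error in each coefficient. Adding the three errors and dividing by $r!s!\kappa_j\eps^j/(j+1)$ proves \eqref{eq:bound}.

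For the last assertion, the first term in \eqref{eq:bound} tends to zero because $\|\mu_k(K)\|$ is finite and concentrated on $\{r_K>0\}$. The second tends to zero with $\cH^d(E_\eps)$. For the stated parameters, the third equals $2\eps^{k+1}$.
\end{proof}

\begin{remark}
The comparison of $\cW_{\eps,\lambda}(K)$ with $\cW_{\eps,\lambda}(K_0)$ did not use that $K_0$ is finite. Hence $\cW_{\eps,\lambda}$ is $d_H$-continuous, and all reach tensors are estimable on $\cR^d$ in the sense of Section~\ref{sec:prelim}. This includes the sets of Lemma~\ref{lem:crack}, on which the additive tensors fail. Theorem~\ref{thm:alg} applies to voxel centers whenever a bound $\delta$ on their Hausdorff distance from $K$ is known.
\end{remark}

\begin{remark}
Each grid point $w$ requires one convex quadratic program. Let the probability vector $(\pi_x)_{x\in K_0}$ minimize
$$
(1-\lambda)\Big\|w-\sum_x\pi_xx\Big\|^2+\lambda\sum_x\pi_x\|w-x\|^2,
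$$
and put $y:=\sum_x\pi_xx$ and $z:=y+(w-y)/\lambda$. The derivative with respect to $\pi_x$ is $\lambda\|z-x\|^2$ plus a term independent of $x$. So $\pi$ is supported on $\Pi_{K_0}(z)$, and $(z,y)=\zeta_\lambda^{K_0}(w)$. For $\lambda=1$ the program is the nearest neighbor search used in \cite{HKP}. The exponents in Theorem~\ref{thm:alg} have not been optimized, and we have not tested the estimator numerically.
\end{remark}

\end{document}
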